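# The Regret–Backlog–Broadcast Trade-off in Deterministic Distributed Task Offloading

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how often a base station must broadcast to coordinate devices that share edge servers. Costs and constraints are convex, Lipschitz and adversarially time-varying, the constraints have a common Slater point, and each device observes its own partial subgradients. Consider $T$ time-slots, at most $K$ broadcasts, queues of length at most $Q$, and comparators of path length at most $P$. With $S=1+P$, we prove that the minimax dynamic regret of deterministic protocols is

$$\Theta\left(\sqrt{TS}+\min\left\{\frac{ST^2}{QK^2},\;T\sqrt{\frac SK}\right\}\right)$$

whenever $S\le K\le T$, $Q\le\sqrt{TS}$, and $K$ and $Q$ exceed constants. After normalization, all constants depend only on the Slater margin. In this range, the optimal static regret $O(\sqrt T)$ requires $\Theta(T^{3/4}Q^{-1/2})$ broadcasts. In particular, $\Theta(T^{3/4})$ broadcasts are necessary and sufficient to attain it with bounded queues, whereas a broadcast schedule fixed in advance needs $\Omega(T)$. The upper bound comes from event-triggered first-order algorithms. The lower bound holds even if the base station sees the entire past and sends messages of unlimited length.

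**Index Terms**—Online learning, dynamic regret, queue backlog, communication complexity, event triggering, multi-access edge computing.

## I. INTRODUCTION

In multi-access edge computing (MEC), smart devices (SDs) offload work to servers at a base station (BS). An SD experiences its own channel and workload, but it does not see the load that other SDs place on the servers. Distributed online algorithms supply this information by broadcasting prices. Broadcasts consume control-channel capacity, so a designer has to balance three quantities: the excess cost over a clairvoyant allocation, the length of the queues, and the number of broadcasts.

Sun and Nakhai [1] coordinate the SDs with one broadcast of the server states per time-slot. They obtain dynamic regret $O((1+P)\sqrt T)$ and aggregate violation $O(\sqrt{TP}+T^{3/4})$, where $P$ is the variation of the per-slot optima. Their SDs also mix the latest multiplier with an older one. This raises the question of how much fresh coordination is actually needed.

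The authors of [2] treat the same flow constraints by a modified saddle-point method, and [3] studies coupled constraints over a graph. Under Slater's condition, [4] obtains $O(\sqrt T)$ regret and violation for time-varying constraints, and [5] trades larger regret for smaller violation under additive perturbations. For fixed constraints, [6] obtains constant violation, and [7] maintains feasibility by Polyak steps. These methods use constraint feedback in every slot.

Other works limit the feedback. When all feedback is delayed by $\tau$ slots, the regret bounds in [8] and [9] contain a term $\sqrt{\tau T}$. A learner that changes its decision only $K$ times has minimax regret $\Theta(T/\sqrt K)$ against an adaptive adversary [10]. Both rates reach $\sqrt T$ only with a linear number of updates. Communication sliding [11] saves rounds by taking many local steps, but it concerns a fixed or stochastic objective and guarantees an averaged output rather than the queues along the trajectory. A triggering rule for distributed online optimization with coupled constraints is proposed in [12], which leaves an explicit communication budget as a direction for future work.

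In this paper, we characterize the three-way trade-off. Unlike [1], we assume Slater's condition. The main contributions are as follows.

- We introduce triggered barrier pricing (TBP). With a step size $\eta$ and a maximum frame length $\tau$ in the ranges of Theorem 1, it has regret $O((1+P)/\eta+\eta T)$, keeps every queue at $O(1+\eta\tau^2)$, and uses $O(T/\tau)$ broadcasts. The backlog can therefore be far smaller than the average time between broadcasts, although the constraints may change in every slot.

- We prove a lower bound for all deterministic protocols, including event-triggered ones. Its communication term needs only two SDs and one server of fixed capacity. Together with TBP and a simpler variant, it gives the minimax regret in the range stated in the abstract, with no logarithmic gap.

**TABLE I: SUMMARY OF PARAMETERS**

| Notation | Description |
|---|---|
| $\psi_t,\ g_t$ | Cost and vector of queue increments in slot $t$ |
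| $R_T,\ Q_T,\ K_T$ | Regret, peak backlog and number of broadcasts |
| $P,\ S=1+P$ | Path-length budget of the comparator |
| $x^\circ,\ \epsilon$ | Slater point and margin |
| $\eta,\ \tau$ | Step size and maximum frame length |
| $\lambda_k,\ y_k,\ \ell_k$ | Price, anchor and length of frame $k$ |

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\mathcal P_{\mathcal X}$ is the Euclidean projection onto $\mathcal X$, and $\mathbf 1$ is the all-ones vector. The relation $\preceq$ and the positive part $[\cdot]^+$ act entry-wise. Constants in $O$, $\Omega$ and $\Theta$ may depend on $\epsilon$.

Sections II and III give the model and the performance metrics. Section IV develops and analyses the algorithms. Section V gives the lower bounds and the minimax law, and Section VI concludes.

## II. SYSTEM MODEL

### A. Costs and queues

Each agent $m$, which may be an SD or a server, chooses $x_t^m$ from a compact convex set $\mathcal X^m$. The joint decision is $x_t\in\mathcal X=\prod_m\mathcal X^m$. The network then incurs the cost $\psi_t(x_t)$, and its queues evolve as

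$$q_{t+1}=[q_t+g_t(x_t)]^+,\qquad q_1=0. \tag{1}$$

Let $\nabla\psi_t$ be a subgradient of $\psi_t$ at $x_t$. Let $J_t$ be a matrix whose $i$th row is a subgradient of the entry $g_t^i$ at $x_t$. The functions are arbitrary subject to two assumptions.

**Assumption 1.** The diameter of $\mathcal X$ is at most 1. Each $\psi_t$ is convex and 1-Lipschitz, each $g_t^i$ is convex, and $\|\nabla\psi_t\|\le1$, $\|J_t\|\le1$.

**Assumption 2.** There are $x^\circ\in\mathcal X$ and a known $\epsilon\in(0,1/2]$ such that $g_t(x^\circ)\preceq-\epsilon\mathbf 1$ for all $t$. The point $x^\circ$ need not be known.

The unit bounds are a choice of scale. In the MEC network of [1], $\psi_t$ is the end-to-end delay and $g_t(x)=b_t+Ax$, where $b_t$ collects the arrivals and $A$ is the incidence matrix. Assumption 2 then says that some fixed allocation carries the peak arrivals with capacity to spare.

### B. Information and broadcasts

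After slot $t$, agent $m$ observes its own block of $\nabla\psi_t$ and its own columns of $J_t$. This information is local when costs and constraints are sums of per-agent terms. For coupled costs, such as the delay in [1], its availability is an assumption of the model.

The BS observes $g_t(x_t)$ and may then send a broadcast, which arrives before the next slot. In a *deterministic protocol*, an agent's decision is a function of its observations and of the times and contents of earlier broadcasts. The BS also acts deterministically.

In the lower bounds we allow the BS to know all past functions and decisions and to send messages of any length.

## III. PROBLEM FORMULATION

A *comparator* is a sequence $u_t\in\mathcal X$ with $g_t(u_t)\preceq0$ for all $t$ and $\sum_{t<T}\|u_{t+1}-u_t\|\le P$. The dynamic regret and the peak backlog are

$$R_T=\sum_{t=1}^T\big(\psi_t(x_t)-\psi_t(u_t)\big),\qquad Q_T=\max_{t\le T+1}\|q_t\|_\infty .$$

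We write $K_T$ for the number of slots that end with a broadcast.

Let $R^*(T,P,Q,K)$ be the infimum of all $R$ with the following property. For every $\mathcal X$, some deterministic protocol guarantees $R_T\le R$, $Q_T\le Q$ and $K_T\le K$ for all functions satisfying Assumptions 1 and 2 and all comparators.

**Remark 1.** The case $P=0$ is static regret. The per-slot optima used in [1] form one particular comparator, so our upper bounds apply to them. Our lower bounds concern the whole comparator class.

**Remark 2.** Unrolling (1) gives

$$Q_T=\max_i\ \max_{I}\ \sum_{t\in I}g_t^i(x_t), \tag{2}$$

where $I$ ranges over all intervals of slots, including the empty one. A bound on $Q_T$ thus bounds every entry of the aggregate violation $[\sum_{t\le T} g_t(x_t)]^+$. The converse fails, because unused service cannot be stored.

## IV. ONLINE RESOURCE ALLOCATION WITH FEW BROADCASTS

### A. Algorithm development

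Given a step size $\eta$ and an integer $\tau$, define

$$a=\frac{\eta\tau}2,\qquad B=16\eta\tau^2,\qquad \xi=\frac{16\eta}\epsilon,\qquad z(v)=\frac{Bv}{1+v}.$$

The algorithm works with the tightened constraints $\hat g_t=g_t+\xi\mathbf 1$. A price $v\ge0$ represents a virtual backlog $z(v)<B$, so the price diverges as this virtual buffer fills.

Time is divided into frames. Frame $k$ is an interval $I_k$ with first slot $t_k$, a price vector $\lambda_k$ and an anchor $y_k\in\mathcal X$. Its length is

$$\ell_k=\left\lfloor\frac{\tau}{1+\|\lambda_k\|_\infty}\right\rfloor, \tag{3}$$

and its first decision is $x_{t_k}=y_k$. After each slot the BS forms

$$e_t^i=\begin{cases}\hat g_t^i(x_t),&\hat g_t^i(x_t)>a,\\ 0,&\text{otherwise.}\end{cases} \tag{4}$$

If $e_t\ne0$, the BS broadcasts $e_t$. We call this an *alarm*. Silence tells the agents that $e_t=0$. They compute

$$s_t=\eta\big(\nabla\psi_t+J_t^\top\lambda_k\big)+\frac{x_t-y_k}{\ell_k}+\frac12J_t^\top e_t,\qquad x_t'=\mathcal P_{\mathcal X}\{x_t-s_t\}. \tag{5}$$

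Inside a frame, $x_{t+1}=x'_t$. In its last slot, $x'_t$ is stored as $\tilde x_k$ instead.

At the end of the frame, let $h_k=\sum_{t\in I_k}(\hat g_t(x_t)-e_t)$. The BS broadcasts the unique $\lambda_{k+1}\succeq0$ satisfying

$$z(\lambda_{k+1}^i)+4\eta\ell_k\lambda_{k+1}^i=\big[z(\lambda_k^i)+h_k^i\big]^+\quad\text{for all }i. \tag{6}$$

The solution exists because the left side increases continuously from 0 to infinity. With $\bar x_k$ denoting the average decision in the frame, the next anchor is

$$y_{k+1}=\mathcal P_{\mathcal X}\Big\{\frac12\Big(\tilde x_k+\bar x_k-\eta\sum_{t\in I_k}J_t^\top(\lambda_{k+1}-\lambda_k)\Big)\Big\}. \tag{7}$$

**Algorithm 1: Triggered Barrier Pricing**

1. **Input:** $\eta$, $\tau$, $\epsilon$, any $y_1\in\mathcal X$, and $\lambda_1=0$.
2. Start frame $k$ at $y_k$, with length (3).
3. In each slot, apply $x_t$, broadcast (4) if it is nonzero, and compute (5).
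4. At the end of the frame, broadcast the solution of (6), compute (7), and return to step 2.

The correction (7) lets the analysis charge a frame at the price announced *after* it, and the pull towards the anchor in (5) pays for the movement within the frame. Alarms limit what one slot can add to the virtual buffer. The choice of $z$ makes the required rate of price broadcasts only linear in the price, and Slater's condition bounds the time-average price.

Several ingredients are known. The local step is online gradient descent [13]. Constraint tightening and dual regularization, which appears as the second term of (6), come from [14]. Alarms trigger Polyak-type feasibility steps, used online in [7]. The anchored inner loop and its correction are related to communication sliding [11], the proximal method of multipliers [15] and its extragradient form [16]. Our contribution on the algorithmic side is to couple these ingredients with barrier prices and price-dependent frames, and to analyse the result against an adversary.

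### B. Performance analysis

Until Theorem 2, assume that $8\le\tau\le T$ and $1/T\le\eta\le\epsilon^2/32$. Then $\xi\le\epsilon/2$. For the analysis we complete the last frame with $\psi_t=0$, $g_t=g_T$ and $u_t=u_T$ for $t>T$. The completed run has at most $2T$ slots. Define

$$\Phi(\lambda)=\sum_i\int_0^{\lambda^i}vz'(v)\,dv,\qquad D_k=\eta\ell_k\|\lambda_{k+1}-\lambda_k\|,$$

and, for $t\in I_k$,

$$\nu_t=\eta\lambda_{k+1}+\tfrac12e_t\succeq0 .$$

**Lemma 1.** For all $k$ and $i$, we have $\ell_k\ge4$ and $1+\lambda_{k+1}^i\le2(1+\lambda_k^i)$. Moreover,

$$\eta\lambda_{k+1}^\top h_k\ge\eta\Phi(\lambda_{k+1})-\eta\Phi(\lambda_k)+D_k^2+2\eta^2\ell_k\|\lambda_k\|^2. \tag{8}$$

*Proof:* See Appendix A. ∎

**Lemma 2.** Let $u_t$ be any sequence in $\mathcal X$. Put $E_k=\|y_k-u_{t_k}\|^2+\eta\Phi(\lambda_k)$ and $P_k=\sum_{t\in I_k}\|u_{t+1}-u_t\|$. Then

$$\sum_{t\in I_k}\Big[\eta\big(\psi_t(x_t)-\psi_t(u_t)\big)-\nu_t^\top\hat g_t(u_t)\Big]\le E_k-E_{k+1}+4P_k+2\eta^2\ell_k. \tag{9}$$

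*Proof:* See Appendix B. ∎

**Theorem 1.** Under Assumptions 1 and 2, let $8\le\tau\le T$ and $1/T\le\eta\le\epsilon^2/32$. For every $P$ and every comparator, TBP satisfies

$$R_T\le\frac{1+4P}{\eta}+\frac{20\eta T}{\epsilon^2},\qquad Q_T\le49\eta\tau^2+\frac9\epsilon,\qquad K_T\le\frac{60T}{\epsilon\tau}. \tag{10}$$

*Proof:* See Appendix C. ∎

The regret bound does not contain $\tau$. Reducing the broadcast budget therefore increases only the backlog bound.

For small budgets, a simpler rule is better. The *alarm-only* variant has no frames, prices or anchors. It treats $\xi$ as a free parameter, uses (4) with $a=\xi/2$, and sets

$$x_{t+1}=\mathcal P_{\mathcal X}\{x_t-\eta\nabla\psi_t-\tfrac12J_t^\top e_t\}.$$

This is a thresholded version of the feasibility steps in [7].

**Theorem 2.** Under Assumptions 1 and 2, let $\eta\ge1/T$ and $16\eta/\epsilon\le\xi\le\epsilon/2$. The alarm-only variant satisfies

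$$R_T\le\frac{1+P}\eta+\eta T+\frac{\xi T}\epsilon,\qquad Q_T\le\frac2\epsilon,\qquad K_T\le\frac{20\eta T}{\epsilon\xi}. \tag{11}$$

*Proof:* See Appendix D. ∎

### C. Distributed implementation

Since $\mathcal X$ is a product, (5) and (7) split across the agents. Each agent keeps its decision, its anchor, and running sums of its decisions and Jacobian columns. Equation (6) is a scalar quadratic equation for each queue.

In the network of [1], an SD's constraint involves only that SD's variables. The SD can therefore handle its own price and alarms. It reports its price once per frame so that the BS can evaluate (3). With $N$ servers, an alarm carries at most $N$ numbers, and a frame broadcast carries $N$ prices and the next frame length.

## V. FUNDAMENTAL LIMITS

Define

$$\Gamma=\min\left\{\frac{ST^2}{QK^2},\;T\sqrt{\frac SK}\right\},\qquad S=1+P.$$

**Theorem 3.** There is an absolute constant $c>0$ such that, for $Q>0$ and every integer $K$ with $S\le K\le T/21$,

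$$R^*(T,P,Q,K)\ge c\,\Gamma-Q. \tag{12}$$

This holds already for two SDs with linear costs and one fixed linear constraint. It holds even if the BS knows the entire past and sends messages of unlimited length.

*Proof:* See Appendix E. ∎

During silence, an SD cannot tell whether a change in its cost is private or shared with the other SD. If it ignores private changes, it loses against the comparator. If it reacts, then shared changes move the server queue. The adversary makes this movement expensive by tying the value of offloading to the queue length.

**Corollary 1 (minimax law).** Under Assumptions 1 and 2, suppose that

$$\max\{S,\,1600\epsilon^{-4}\}\le K\le T,\qquad 18/\epsilon\le Q\le\sqrt{TS}.$$

Then

$$R^*(T,P,Q,K)=\Theta\big(\sqrt{TS}+\Gamma\big). \tag{13}$$

The upper bound also holds for $Q>\sqrt{TS}$.

*Proof:* In Theorem 2, take $\xi=(\epsilon/2)\sqrt{S/K}$ and $\eta=\epsilon\xi K/(20T)$. Its hypotheses hold, both budgets are met, and $R_T=O(T\sqrt{S/K})$.

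In Theorem 1, take

$$\tau=\left\lceil\frac{60T}{\epsilon K}\right\rceil,\qquad \eta=\min\left\{\frac{\epsilon^2}{32}\sqrt{\frac ST},\ \frac{Q}{98\tau^2}\right\}.$$

If $\eta\ge1/T$, both budgets are met and $R_T=O(\sqrt{TS}+ST^2/(QK^2))$. If $\eta<1/T$, the second entry of the minimum is responsible. Then $ST^2/(QK^2)=\Omega(T)$, so the alarm-only bound suffices.

For the lower bound, $R^*=\Omega(\sqrt{TS})$ holds even with inactive constraints [17]. To see this, use the costs $\pm x$ on $[0,1]$ with independent fair signs, and split time into $\lfloor S\rfloor$ nearly equal intervals. The learner's expected cost is zero. The better endpoint in each interval has expected cost $-\Omega(\sqrt{T/S})$.

If $K>T/21$, then $\Gamma\le\sqrt{21TS}$ and this bound is enough. Otherwise Theorem 3 gives $c\Gamma\le R^*+Q\le R^*+\sqrt{TS}=O(R^*)$. ∎

**Corollary 2.** For $P=0$ and $18/\epsilon\le Q\le\sqrt T$, deterministic protocols attain regret $O(\sqrt T)$ and backlog at most $Q$ with $O(T^{3/4}Q^{-1/2})$ broadcasts, and this order is necessary.

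*Proof:* Sufficiency follows from Corollary 1. By Theorem 3, regret $O(\sqrt T)$ forces either $T^2/(QK^2)=O(\sqrt T)$ or $K=\Omega(T)$. ∎

The next result shows that event triggering is essential for short queues.

**Proposition 1.** Suppose that the $K$ broadcast slots are fixed in advance. A protocol that guarantees static regret at most $T/4$ under Assumptions 1 and 2 has worst-case backlog at least $T/(4(K+1))$.

*Proof:* Take $\mathcal X=[0,1]$, $\psi_t(x)=1-x$ and $g_t(x)=x-1$. The regret guarantee gives $\sum_t(x_t-1/2)\ge T/4$. The broadcasts cut time into at most $K+1$ intervals, and one of them contributes at least $T/(4(K+1))$ to this sum. Replace $g_t$ by $x-1/2$ on that interval. The SD's information, and hence its decisions, are unchanged until the interval ends. Now apply (2). ∎

**TABLE II: BROADCASTS NEEDED FOR STATIC REGRET $O(\sqrt T)$**

| Backlog | Event-triggered | Fixed schedule |
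|---|---|---|
| $O(1)$ | $\Theta(T^{3/4})$ | $\Omega(T)$ |
| $O(T^{1/4})$ | $\Theta(T^{5/8})$ | $\Omega(T^{3/4})$ |
| $O(T^{1/2})$ | $\Theta(T^{1/2})$ | $\Omega(T^{1/2})$ |

## VI. CONCLUSION

Under Slater's condition, we have determined the trade-off among regret, backlog and broadcasts for deterministic protocols in the range of Corollary 1. Where the term $ST^2/(QK^2)$ governs the regret $R$, the law reads $RQK^2=\Theta((1+P)T^2)$. Bounded queues and optimal static regret can be maintained while the BS broadcasts in only an $O(T^{-1/4})$ fraction of the slots, and no smaller order is possible.

Our tuning uses $T$, $P$ and $\epsilon$. We have not determined the minimax regret for $Q>\sqrt{TS}$, for $K<S$, or for randomized protocols.

## APPENDIX

### A. Proof of Lemma 1

Fix a frame and a queue. Write $\lambda,\lambda^+,h,\ell$ for $\lambda_k^i,\lambda_{k+1}^i,h_k^i,\ell_k$. By (4), $h\le a\ell$. Hence (6) gives

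$$z(\lambda^+)-z(\lambda)+4\eta\ell\lambda^+\le a\ell. \tag{14}$$

If $\lambda^+>\lambda$, it follows that $\lambda^+\le a/(4\eta)=\tau/8$. By induction all prices are at most $\tau/8$, and so $\ell_k\ge\lfloor\tau/(1+\tau/8)\rfloor\ge4$.

By (3), $\ell\le\tau/(1+\lambda)$. Since $a\tau=B/32$, (14) also gives

$$\frac B{1+\lambda}-\frac B{1+\lambda^+}\le\frac B{32(1+\lambda)}.$$

Therefore $1+\lambda^+\le2(1+\lambda)$. For every $v$ between $\lambda$ and $\lambda^+$, we then have

$$z'(v)=\frac B{(1+v)^2}\ge\frac B{4(1+\lambda)^2}\ge\frac{B\ell^2}{4\tau^2}=4\eta\ell^2 .$$

Multiply (6) by $\lambda^+$. The positive part can be dropped, because $\lambda^+=0$ whenever its argument is negative. This yields

$$\begin{aligned}\lambda^+h&=\int_\lambda^{\lambda^+}vz'(v)\,dv+\int_\lambda^{\lambda^+}(\lambda^+-v)z'(v)\,dv+4\eta\ell(\lambda^+)^2\\&\ge\int_\lambda^{\lambda^+}vz'(v)\,dv+2\eta\ell^2(\lambda^+-\lambda)^2+4\eta\ell(\lambda^+)^2 .\end{aligned}$$

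Finally, $\lambda^2\le2(\lambda^+)^2+2(\lambda^+-\lambda)^2$ and $\ell\ge4$ imply

$$4\eta\ell(\lambda^+)^2\ge2\eta\ell\lambda^2-\eta\ell^2(\lambda^+-\lambda)^2 .$$

Substituting, multiplying by $\eta$ and summing over the queues gives (8).

### B. Proof of Lemma 2

Drop the index $k$ from $y_k,\ell_k,D_k,\tilde x_k$. Put $u=u_{t_k}$ and $u'=u_{t_{k+1}}$, and let all sums run over $I_k$. Define

$$w_t=x_t-\eta\ell J_t^\top(\lambda_{k+1}-\lambda_k),\qquad \bar w=\frac1\ell\sum_tw_t .$$

Then $\|w_t-x_t\|\le D$ and $y_{k+1}=\mathcal P_{\mathcal X}\{(\tilde x+\bar w)/2\}$. Also,

$$\eta\nabla\psi_t+J_t^\top\nu_t=s_t+\frac{y-w_t}\ell .$$

Since $\nu_t\succeq0$, convexity gives

$$\eta\big(\psi_t(x_t)-\psi_t(u_t)\big)+\nu_t^\top\big(\hat g_t(x_t)-\hat g_t(u_t)\big)\le s_t^\top(x_t-u_t)+\frac1\ell(y-w_t)^\top(x_t-u_t). \tag{15}$$

*First term on the right.* The projection is non-expansive, so

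$$s_t^\top(x_t-u_t)\le\tfrac12\big(\|x_t-u_t\|^2-\|x_t'-u_t\|^2+\|s_t\|^2\big).$$

The diameter bound gives $\|x_t'-u_{t+1}\|^2\le\|x_t'-u_t\|^2+2\|u_{t+1}-u_t\|$. The vector $s_t$ is a sum of four vectors, so $\|s_t\|^2$ is at most four times the sum of their squared norms. Summing over the frame,

$$\begin{aligned}\sum_ts_t^\top(x_t-u_t)\le{}&\tfrac12\big(\|y-u\|^2-\|\tilde x-u'\|^2\big)+P_k+2\eta^2\ell\big(1+\|\lambda_k\|^2\big)\\&+\frac2{\ell^2}\sum_t\|x_t-y\|^2+\frac12\sum_t\|e_t\|^2 .\end{aligned} \tag{16}$$

*Second term on the right.* We have the identity

$$(y-w_t)^\top(x_t-u')=\tfrac12\big(\|y-u'\|^2-\|w_t-u'\|^2+\|w_t-x_t\|^2-\|x_t-y\|^2\big).$$

In addition, $\|y-u'\|^2\le\|y-u\|^2+2P_k$ and

$$(y-w_t)^\top(u'-u_t)\le(1+D)\min\{1,P_k\}\le\tfrac32P_k+\tfrac12D^2 .$$

Averaging over the frame and using convexity of the squared norm,

$$\frac1\ell\sum_t(y-w_t)^\top(x_t-u_t)\le\tfrac12\big(\|y-u\|^2-\|\bar w-u'\|^2\big)+\tfrac52P_k+D^2-\frac1{2\ell}\sum_t\|x_t-y\|^2 . \tag{17}$$

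Add (16) and (17). The terms in $\|x_t-y\|^2$ have a nonpositive total because $\ell\ge4$. Moreover,

$$\|y_{k+1}-u'\|^2\le\tfrac12\|\tilde x-u'\|^2+\tfrac12\|\bar w-u'\|^2 .$$

The right side of (15), summed over the frame, is therefore at most

$$\|y-u\|^2-\|y_{k+1}-u'\|^2+4P_k+2\eta^2\ell+Z_k, \tag{18}$$

where $Z_k=D^2+2\eta^2\ell\|\lambda_k\|^2+\frac12\sum_t\|e_t\|^2$.

*Left side.* By (4), $e_t^\top\hat g_t(x_t)=\|e_t\|^2$ and $\sum_t\hat g_t(x_t)\succeq h_k$. Lemma 1 then gives

$$\sum_t\nu_t^\top\hat g_t(x_t)\ge\eta\Phi(\lambda_{k+1})-\eta\Phi(\lambda_k)+Z_k .$$

The term $Z_k$ cancels against (18), which proves (9).

### C. Proof of Theorem 1

*Regret.* Given a comparator, put

$$\hat u_t=(1-\xi/\epsilon)u_t+(\xi/\epsilon)x^\circ. \tag{19}$$

This sequence has path length at most $P$. It satisfies $\hat g_t(\hat u_t)\preceq0$ and $\psi_t(\hat u_t)\le\psi_t(u_t)+\xi/\epsilon$. Sum (9) for $\hat u_t$ over all frames, using $E_1\le1$ and $E_k\ge0$. We obtain

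$$R_T\le\frac{1+4P}\eta+4\eta T+\frac{\xi T}\epsilon\le\frac{1+4P}\eta+\frac{20\eta T}{\epsilon^2}.$$

*Prices and alarms.* From now on, take $u_t=x^\circ$ in Lemma 2. We have $\hat g_t(x^\circ)\preceq-(\epsilon/2)\mathbf 1$ and $\psi_t(x_t)-\psi_t(x^\circ)\ge-1$. Since $\eta+2\eta^2\le2\eta$,

$$\frac\epsilon2\sum_{t\in I_k}\|\nu_t\|_1\le E_k-E_{k+1}+2\eta\ell_k. \tag{20}$$

If $\|\lambda_{k+1}\|_1\ge4/\epsilon$, then (20) gives $E_{k+1}\le E_k$. Otherwise, $\Phi(\lambda)\le B\|\lambda\|_1$ gives $E_{k+1}\le1+4\eta B/\epsilon\le1+\epsilon B/8$. By induction, $E_k\le1+\epsilon B/8$ for all $k$.

Consider consecutive frames that start with frame $j$ and contain $n$ slots in total. Summing (20) over them gives

$$\sum_k4\eta\ell_k\|\lambda_{k+1}\|_1+2\sum_t\|e_t\|_1\le\frac8\epsilon E_j+\xi n\le\frac8\epsilon+B+\xi n. \tag{21}$$

*Backlog.* Fix a queue $i$ and an interval $I$, and write

$$\sum_{t\in I}g_t^i(x_t)=\sum_{t\in I}\big(\hat g_t^i(x_t)-e_t^i\big)+\sum_{t\in I}e_t^i-\xi|I| .$$

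At most two frames meet $I$ without being contained in it. They contribute at most $2a\tau=\eta\tau^2$ to the first sum on the right.

For a frame contained in $I$, (6) gives

$$h_k^i\le z(\lambda_{k+1}^i)-z(\lambda_k^i)+4\eta\ell_k\lambda_{k+1}^i .$$

The differences of $z$ telescope to at most $B$. The frames meeting $I$ contain at most $|I|+2\tau$ slots, so (21) yields

$$\sum_{t\in I}g_t^i(x_t)\le\eta\tau^2+2B+\frac8\epsilon+2\xi\tau .$$

Here $2B=32\eta\tau^2$ and $2\xi\tau\le16\eta\tau^2+16\eta/\epsilon^2\le16\eta\tau^2+1/2$. The bound on $Q_T$ follows from (2).

*Broadcasts.* Let $n_a$ be the number of alarms, and let $\Sigma=\sum_k\ell_k\|\lambda_{k+1}\|_1$. Every alarm has $\|e_t\|_1>a$. Apply the first inequality of (21) to the whole run, with $E_1\le1\le\eta T$ and $n\le2T$. After division by $\eta$, it gives

$$4\Sigma+\tau n_a\le40T/\epsilon. \tag{22}$$

Put $\Lambda_k=1+\|\lambda_k\|_\infty$, and call frame $k$ *falling* if $\Lambda_{k+1}<\Lambda_k/2$. We have $\Lambda_k\ge\Lambda_1=1$, and Lemma 1 gives $\Lambda_{k+1}\le2\Lambda_k$. Hence at most half of the frames are falling. Every other frame satisfies

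$$\tau<(\ell_k+1)\Lambda_k\le\tfrac52\ell_k\Lambda_{k+1}.$$

The total number of frames is therefore at most $5(2T+\Sigma)/\tau$. By (22),

$$K_T\le n_a+\frac{5\Sigma+10T}\tau\le\frac{50T}{\epsilon\tau}+\frac{10T}\tau\le\frac{60T}{\epsilon\tau}.$$

### D. Proof of Theorem 2

The step $s_t=\eta\nabla\psi_t+\frac12J_t^\top e_t$ satisfies $\frac12\|s_t\|^2\le\eta^2+\frac14\|e_t\|^2$. Convexity, non-expansiveness and $e_t^\top\hat g_t(x_t)=\|e_t\|^2$ give, for every $u\in\mathcal X$,

$$\eta\big(\psi_t(x_t)-\psi_t(u)\big)-\tfrac12e_t^\top\hat g_t(u)\le\tfrac12\big(\|x_t-u\|^2-\|x_{t+1}-u\|^2\big)+\eta^2. \tag{23}$$

Take $u=\hat u_t$ from (19) and sum over $t$. The distance terms total at most $1/2+P$, which proves the regret bound.

Next take $u=x^\circ$ and sum over an interval $I$. This gives

$$\sum_{t\in I}\|e_t\|_1\le\frac{2+8\eta|I|}\epsilon\le\frac2\epsilon+\frac{\xi|I|}2. \tag{24}$$

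Since $a=\xi/2$, (4) implies $g_t^i(x_t)\le e_t^i-\xi/2$. Together with (2) and (24), this gives $Q_T\le2/\epsilon$.

Over the whole horizon, the first bound in (24) is at most $10\eta T/\epsilon$. Every alarm contributes more than $\xi/2$ to the left side, which proves the bound on $K_T$.

### E. Proof of Theorem 3

*The instance.* Two SDs offload amounts $x^1,x^2\in[0,1]$ to a server of unit capacity:

$$g(x)=x^1+x^2-1,\qquad \psi_t(x)=r_t^1(1-x^1)+r_t^2(1-x^2),\qquad r_t^m\in[0,1].$$

Here $r_t^m$ is the unit cost of local processing at SD $m$. Dividing decisions by $\sqrt2$, and costs and constraints by 2, gives Assumptions 1 and 2 with $x^\circ=0$ and margin $1/2$.

We work in the unscaled units. The protocol then keeps $q_t\le2Q$, and each switch of the comparator between $(1,0)$ and $(0,1)$ uses one unit of $P$.

Fix a deterministic protocol that meets both budgets. Set

$$n=\lfloor S\rfloor,\qquad L=\left\lfloor\frac T{21K}\right\rfloor,\qquad H=\max\left\{2Q,\ L\sqrt{n/K}\right\},$$

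$$W=\frac{L^2}{40H},\qquad \delta=\frac L{40H}\sqrt{\frac nK},\qquad U=H\delta^2 .$$

Since $n\le K$, these choices give

$$\delta\le\frac1{40},\qquad \delta L\le W,\qquad \frac{\delta^2L^2}{2W}=20U,\qquad nW=40KU. \tag{25}$$

Let $\phi(q)=q/4+q^2/(8H)$.

*Phases and epochs.* The adversary plays in phases of at most $L$ slots. If a phase starts with queue length $q$, it sets $p=\phi'(q)\in[1/4,1/2]$. It chooses two signs $\sigma^1,\sigma^2$ and a planned length, and uses

$$r_t^m=p+\delta\sigma^m$$

throughout the phase. If the BS broadcasts at the end of a slot before the planned last one, the phase ends there and is called *interrupted*. Otherwise it is *complete*. At most $K$ phases are interrupted.

Phases are grouped into epochs. The *lead* of an epoch is $d=\frac12\sum_t(r_t^1-r_t^2)$, summed over its slots so far. An epoch closes at the end of the first phase with $|d|\ge W$. By (25), $|d|\le2W$ at all times.

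The adversary stops after $21K$ phases or after $n$ closed epochs, whichever comes first. This takes at most $T$ slots, and all remaining costs are zero.

In each epoch the comparator gives the whole server to SD 1 if the final lead is nonnegative, and to SD 2 otherwise. It switches at most $n-1\le P$ times. The regret in an epoch with final lead $d$ is

$$|d|-\sum_t\sum_mr_t^m\big(x_t^m-\tfrac12\big).$$

For a phase that moves the queue from $q$ to $q'$ and the lead from $d$ to $d'$, define the score

$$Y=-\sum_t\sum_mr_t^m\big(x_t^m-\tfrac12\big)+\phi(q')-\phi(q)+\frac{d'^2-d^2}{4W}.$$

Let $q_{\rm end}$ be the queue length when the adversary stops. By telescoping, the total regret equals

$$\sum_{\text{phases}}Y+\sum_{\text{epochs}}\Big(|d|-\frac{d^2}{4W}\Big)-\phi(q_{\rm end}). \tag{26}$$

Every epoch term is nonnegative, and it is at least $W/2$ for a closed epoch. Also $\phi(q_{\rm end})\le q_{\rm end}/2\le Q$.

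**Claim.** In each phase, the adversary can ensure $Y\ge U$ if the phase is complete and $Y\ge-19U$ if it is interrupted.

*Proof of the claim.* Fix the history before the phase. While the BS is silent, the decisions of SD $m$ depend on $\sigma^m$ but not on the other sign. For $1\le j\le L$, let $Z_\pm^m(j)$ be the sum of $x_t^m-\frac12$ over the first $j$ slots when $\sigma^m=\pm1$ and no broadcast arrives. If the SD's rule is unspecified on such a history, extend it arbitrarily. The adversary can compute all these numbers.

Suppose that the phase lasts $j$ slots, and put $Z=Z^1_{\sigma^1}(j)+Z^2_{\sigma^2}(j)$. By (1), $q'=q+Z+w$ for some $w\ge0$. Hence

$$-pZ+\phi(q')-\phi(q)=pw+\frac{(Z+w)^2}{8H}\ge\max\{0,\ 2\delta|Z|-8U\}. \tag{27}$$

The last step uses $v^2/(8H)\ge2\delta|v|-8U$ with $v=Z+w$, and $p\ge2\delta$.

*Case 1: for some sign $\sigma$ and some $j\le L$, we have $\delta|Z_\sigma^1(j)+Z_\sigma^2(j)|\ge9U$.* Choose $\sigma^1=\sigma^2=\sigma$ and planned length $j$. The lead does not change. Whenever the phase ends, (27) gives $Y\ge\delta|Z|-8U$. This is at least $U$ on completion and at least $-8U$ on interruption.

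*Case 2: there is no such pair $(\sigma,j)$.* By (27), the scores of the sign patterns $(+,-)$ and $(-,+)$ after $j$ slots are at least

$$A_+(j)=-\delta\big(Z_+^1(j)-Z_-^2(j)\big)+\frac{2d\delta j+\delta^2j^2}{4W}$$

and

$$A_-(j)=-\delta\big(Z_+^2(j)-Z_-^1(j)\big)+\frac{-2d\delta j+\delta^2j^2}{4W},$$

respectively. Their sum involves only the responses to equal signs:

$$\begin{aligned}A_+(j)+A_-(j)&=-\delta\big(Z_+^1(j)+Z_+^2(j)\big)+\delta\big(Z_-^1(j)+Z_-^2(j)\big)+\frac{\delta^2j^2}{2W}\\&\ge-18U+\frac{\delta^2j^2}{2W}.\end{aligned} \tag{28}$$

By (25), this sum is at least $2U$ at $j=L$. There is therefore a first $j^*\le L$ with $\max\{A_+(j^*),A_-(j^*)\}\ge U$. Choose a sign pattern attaining this maximum, with planned length $j^*$.

Completion gives $Y\ge U$. For $j<j^*$, both $A_+(j)$ and $A_-(j)$ are below $U$, so (28) shows that both exceed $-19U$. This proves the claim.

*Conclusion.* If $21K$ phases are played, their scores sum to at least $20KU-19KU=KU$. If $n$ epochs close, the two sums in (26) total at least $-19KU+nW/2=KU$. In either case the regret is at least

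$$KU-Q=\frac1{1600}\min\left\{\frac{nL^2}{2Q},\ L\sqrt{nK}\right\}-Q .$$

We have $n\ge S/2$ and $L\ge T/(42K)$. Dividing by 2 to return to normalized units proves (12). Since the protocol is deterministic, the whole cost sequence can be generated before play begins.
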